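# Exact optimality conditions for analytic robust multiobjective problems and the order of quasi-reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust multiobjective problems on a separable Banach space $Z$ with finitely many pseudo convex objectives, quasi convex constraints and a compact finite-dimensional uncertainty set. The data are real analytic in the decision variable and the uncertain parameter, and no constraint qualification is imposed. If $k=\dim Z^{**}/Z$ is finite, we characterize the robust efficient solutions by a Karush–Kuhn–Tucker condition with $k+1$ successive weak$^*$ limits. When $\dim Z\ge3$, this number cannot be lowered, even for linear data with a Slater point. If $k$ is infinite, as it is for the Asplund space $c_0$, we construct a problem with three linear objectives whose set of robust efficient solutions is not Borel. We then prove weak, strong and converse duality for a Mond–Weir-type dual, strong duality requiring $k<\infty$. It follows that all problems of this class have an exact Borel dual if and only if $Z$ is quasi-reflexive.

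**Keywords** Robust multiobjective optimization · Optimality conditions · Duality · Generalized convexity · Quasi-reflexive space

**Mathematics Subject Classification (2020)** 90C29 · 90C46 · 90C34 · 46B10

## 1 Introduction

In *robust optimization* the data of a model are only known to lie in an uncertainty set, and a decision is accepted if it is feasible in every scenario [2]. When several criteria must be balanced, one arrives at *robust multiobjective optimization* [3, 8, 15].

Chuong [5] obtained optimality conditions and duality theorems for such problems in finite dimensions. Saadati and Oveisiha [21] took up the subject in Asplund spaces. They gave necessary conditions for weakly and properly robust efficient solutions, sufficient conditions under pseudo convexity, and a Mond–Weir-type dual. For robust efficiency itself, their sufficient condition is not necessary. This leaves a basic question: in which infinite-dimensional spaces can robust efficiency be *characterized* by multipliers, or by a dual problem?

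A constraint qualification does not settle the matter. To test a point for efficiency, one adds to the constraints the requirement that no objective increases, and at an efficient point this enlarged system has no Slater point. Degenerate convex systems are usually treated in one of two ways. Facial reduction [1, 4] leads to exact duals in finite dimensions [16, 20]. Limiting multiplier rules [12, 23] use sequences in reflexive spaces and nets in general.

Replacing a net by repeated sequential limits is a problem about weak$^*$ derived sets. For linear subspaces of the dual of a separable space, one limit suffices if the space is quasi-reflexive, and otherwise there is no countable bound (see the account in [19]). For convex sets, Ostrovskii [19], extending work of Silber [22], showed that there is no countable bound in any nonreflexive space. We shall see that analytic robust problems behave in a third way.

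Let $Z$ be a real separable Banach space, let $f=(f_1,\dots,f_m):Z\to\mathbb R^m$, and let $K=\mathbb R^m_+$. Given a finite set $I$, an uncertainty set $\mathcal U$ and functions $g_i:Z\times\mathcal U\to\mathbb R$, consider the *robust* problem
$$
(\mathrm{RP})\qquad \min\nolimits_K\ f(z)\quad\text{s.t.}\quad g_i(z,u)\le0\quad\forall u\in\mathcal U,\ i\in I.
$$
Its feasible set is denoted by $F$. A *Slater point* satisfies all the constraints strictly. We write $a\preceq b$ if $b-a\in K\setminus\{0\}$.

**Definition 1.1** (See [21]). A point $\bar z\in F$ is

(i) *robust efficient*, written $\bar z\in\mathcal S(RP)$, if no $z\in F$ satisfies $f(z)\preceq f(\bar z)$;

(ii) *weakly robust efficient*, written $\bar z\in\mathcal S^w(RP)$, if no $z\in F$ satisfies $f(\bar z)-f(z)\in\operatorname{int}K$;

(iii) *properly robust efficient*, written $\bar z\in\mathcal S^{pr}(RP)$, if it minimizes $\langle y^*,f\rangle$ over $F$ for some $y^*\in\operatorname{int}K$.

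We answer the question above for real analytic data, with pseudo convex objectives, quasi convex constraints and compact $\mathcal U\subset\mathbb R^d$. We introduce a sufficient condition $(\mathrm{KKT})_N$ for robust efficiency in which finite multiplier sums pass through $N$ successive limits. For $\dim Z\ge3$, we prove that it is also necessary in all these problems if and only if
$$
N\ \ge\ 1+\dim Z^{**}/Z .
$$
When the dimension on the right is infinite, the failure extends to every condition that asserts the existence of a certificate in a Polish space subject to Borel requirements. Consequently, all these problems have exact Borel duals precisely when $Z$ is quasi-reflexive. For weak and proper efficiency, our necessary conditions allow arbitrary locally Lipschitz objectives.

Section 2 contains the definitions and three lemmas. Section 3 proves the optimality conditions and their sharpness. Section 4 treats duality.

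## 2 Preliminaries

The space $Z$ is separable throughout. Put $k(Z):=\dim Z^{**}/Z$. If this number is finite, $Z$ is *quasi-reflexive of order* $k(Z)$ [6]. The symbols $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{cl}^*$ denote convex hull, norm closure and weak$^*$ closure. We write $N(\bar z;F)$ for the normal cone of a convex set and $\partial$ for the limiting subdifferential [18]. Standard facts on Banach spaces can be found in [9].

Let $\mathcal A\cong Z^*\times\mathbb R$ be the space of continuous affine functions on $Z$, and regard $Z^*$ as its subspace of linear functions. Weak$^*$ convergence in $\mathcal A$ is pointwise convergence on $Z$. For $S\subset\mathcal A$, put $S^{(0)}:=S$, and let $S^{(N+1)}$ be the set of weak$^*$ limits of *sequences* in $S^{(N)}$. These sets increase with $N$, and they are convex cones if $S$ is one. Moreover,
$$
\operatorname{cl}S\subset S^{(1)}=(\operatorname{cl}S)^{(1)}.\tag{2.1}
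$$

A map between Banach spaces is *analytic* on an open set if, near each point $x_0$ of that set, its value at $x_0+x$ is $\sum_{n\ge0}T_n(x,\dots,x)$. Here the $T_n$ are bounded symmetric $n$-linear maps with $\sum r^n\|T_n\|<\infty$ for some $r>0$. On $\mathbb R^d$ this means that the map is locally the sum of an absolutely convergent power series.

A *Souslin set* is the image of a Borel set under a Borel map between Polish spaces. We use three facts from [14, §14]. Borel preimages of Souslin sets are Souslin. A Souslin set with Souslin complement is Borel. There is a closed subset of $[0,1]\times\mathbb N^{\mathbb N}$ whose projection is a non-Borel subset of $(0,1)$.

Part (i) of the first lemma is known; see [19, §1].

**Lemma 2.1.** *Let $k:=k(Z)<\infty$.*

*(i) Every closed subspace $\Lambda\subset Z^*$ satisfies $\operatorname{cl}^*\Lambda=\Lambda^{(1)}$.*

*(ii) If $\Lambda_0,\dots,\Lambda_k$ are closed subspaces of $Z^*$ with $\operatorname{cl}^*\Lambda_j\subset\Lambda_{j+1}$ for $j<k$, then one of them is weak$^*$ closed.*

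*Proof.* Let $\Lambda^\perp$ denote the annihilator of $\Lambda$ in $Z^{**}$.

(i) Any $c\in\operatorname{cl}^*\Lambda$ vanishes on $Z\cap\Lambda^\perp$. Hence some linear functional $\xi$ on $Z^{**}$ equals $c$ on $Z$ and vanishes on $\Lambda^\perp$. It is bounded, because $Z$ is closed and has finite codimension. Thus $\xi\in\Lambda^{\perp\perp}=\Lambda^{**}$. By Goldstine's theorem, $c$ lies in the weak$^*$ closure of a bounded subset of $\Lambda$. Bounded subsets of $Z^*$ are weak$^*$ metrizable, so $c\in\Lambda^{(1)}$.

(ii) Let $q:Z^{**}\to Z^{**}/Z$ be the quotient map, and put $\delta(\Lambda):=\dim q(\Lambda^\perp)$. This integer lies between $0$ and $k$ and does not increase when $\Lambda$ grows. The spaces $(\operatorname{cl}^*\Lambda)^\perp\subset\Lambda^\perp$ have the same intersection with $Z=\ker q$. If $\delta(\Lambda)=\delta(\operatorname{cl}^*\Lambda)$, they therefore coincide, and $\Lambda=\operatorname{cl}^*\Lambda$ by the Hahn–Banach theorem. If no $\Lambda_j$ were weak$^*$ closed, the chain
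$$
k\ge\delta(\Lambda_0)>\delta(\operatorname{cl}^*\Lambda_0)\ge\delta(\Lambda_1)>\dots\ge\delta(\Lambda_k)>\delta(\operatorname{cl}^*\Lambda_k)\ge0
$$
would contain $k+1$ strict inequalities. ∎

The next lemma is a variant of constructions of James and of Davis and Johnson [7].

**Lemma 2.2.** *Let $J$ be an at most countable set with $|J|\le k(Z)$, let $\varepsilon_j>0$ for $j\in J$, and let $(x_l,c_l)$ be a finite biorthogonal system in $Z\times Z^*$. There are $z_{j,n}\in Z$ and $p_{j,n}\in Z^*$, for $j\in J$ and $n\ge0$, such that*
$$
\|z_{j,n}\|\le\varepsilon_j,\qquad p_{j,n}\xrightarrow{w^*}0\ \ (n\to\infty),\qquad c_l(z_{j,n})=p_{j,n}(x_l)=0,
$$
$$
p_{i,r}(z_{j,n})=\begin{cases}1&\text{if } i=j\text{ and }r\le n,\\0&\text{otherwise.}\end{cases}
$$

*Proof.* Choose $e_j\in Z^{**}$ and $\xi_j\in Z^{***}$ with $\xi_j|_Z=0$ and $\xi_i(e_j)=\delta_{ij}$. We use Helly's lemma: an element $\xi$ of a bidual $X^{**}$ agrees, on any given finite subset of $X^*$, with a vector of $X$ of norm at most $\|\xi\|+1$.

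Fix a dense sequence in $Z$, and list the pairs $(j,n)$ so that $(j,n)$ precedes $(j,n+1)$. At the step $(j,n)$ do the following.

1. If $n=0$, subtract from $e_j$ a vector of $Z$ so that $e_j$ vanishes on the $c_l$ and on all the $p$'s chosen so far. From now on call $j$ *open*.
2. Choose $p_{j,n}$ of norm at most $\|\xi_j\|+1$ that agrees with $\xi_j$ on the $x_l$, on the first $n$ terms of the dense sequence, on all the $z$'s chosen so far, and on $e_i$ for every open $i$.
3. Choose $z_{j,n}$ of norm at most $\|e_j\|+1$ that agrees with $e_j$ on the $c_l$ and on all the $p$'s chosen so far.

For open $j$, every $p_{i,r}$ already chosen satisfies $e_j(p_{i,r})=\delta_{ij}$. Hence $p_{i,r}(z_{j,n})$ equals $\delta_{ij}$ if $(i,r)$ is not later than $(j,n)$, and equals $0$ otherwise. Each sequence $(p_{j,n})_n$ is bounded and eventually vanishes at each term of the dense sequence, so it is weak$^*$ null. Finally, multiply the $z_{j,n}$ by a small positive constant depending on $j$, and divide the $p_{j,n}$ by the same constant. ∎

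Analytic dependence on the uncertain parameter enters through the following compactness property. Its proof uses a weak form of Cartan's division with bounds (cf. [10, §6.3]), which we derive from Baire's theorem.

**Lemma 2.3.** *Let $a$ be an analytic map from a neighborhood of a compact set $\mathcal U\subset\mathbb R^d$ into a Banach space $X$. Then $\{a(u)/\|a(u)\| : u\in\mathcal U,\ a(u)\ne0\}$ is relatively norm compact.*

*Proof.* Let $u_n\in\mathcal U$ with $a(u_n)\ne0$. After passing to a subsequence and translating, we have $u_n\to0$ and $a(u)=\sum_\alpha a_\alpha u^\alpha$ near $0$. For $x^*\in X^*$ put $\phi_{x^*}:=\sum_\alpha x^*(a_\alpha)u^\alpha$.

The ring of convergent power series is Noetherian; see [10, §6.3], and take real parts for the real case. So the ideal generated by all the $\phi_{x^*}$ is generated by finitely many series $\gamma_j=\phi_{x_j^*}$, $j=1,\dots,s$, with $\|x_j^*\|\le1$.

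For $R\in\mathbb N$, let $S_R$ consist of those $x^*$ for which
$$
\phi_{x^*}=\sum_{j=1}^s\gamma_jb_j,\qquad b_j=\sum_\alpha b_{j\alpha}u^\alpha,\qquad\sum_\alpha|b_{j\alpha}|R^{-|\alpha|}\le R .
$$
These sets are convex and symmetric, and they cover $X^*$. They are closed by a diagonal argument, since each coefficient of $\sum\gamma_jb_j$ involves only finitely many $b_{j\alpha}$. By Baire's theorem, some $S_R$ contains a closed ball of radius $\eta>0$ about the origin.

On a fixed small cube about $0$, all the series $b_j$ allowed in the definition of $S_R$ are bounded by $R$ and have a common Lipschitz constant $L$. With $|\gamma|:=\sum_j|\gamma_j|$, we have on this cube
$$
\eta\|a(u)\|\le R|\gamma(u)|,\qquad|\gamma(u)|\le s\|a(u)\|.
$$
Put $\theta:=\gamma/|\gamma|$ wherever $a\ne0$. Taking the supremum over $\|x^*\|\le\eta$ gives
$$
\eta\left\|\frac{a(u)}{|\gamma(u)|}-\frac{a(u')}{|\gamma(u')|}\right\|\le R\,|\theta(u)-\theta(u')|+L\,|u-u'| .
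$$
Along a subsequence, $\theta(u_n)$ converges in $\mathbb R^s$. Then $a(u_n)/|\gamma(u_n)|$ converges to a vector of norm at least $1/s$, and so $a(u_n)/\|a(u_n)\|$ converges too. ∎

**Definition 2.1.** A function is *quasi convex* if its sublevel sets are convex. A differentiable function $h$ is *pseudo convex* if $h(z)<h(x)$ implies $\langle\nabla h(x),z-x\rangle<0$.

Pseudo convex functions are quasi convex. A differentiable function $h$ is quasi convex if and only if
$$
h(z)\le h(x)\ \Longrightarrow\ \langle\nabla h(x),z-x\rangle\le0 .\tag{2.2}
$$
Both statements reduce to lines; see [17, Ch. 9].

**Assumptions.**

- **(A1)** $\mathcal U$ is a nonempty compact subset of some $\mathbb R^d$.
- **(A2)** Each $g_i$ is analytic on a neighborhood of $Z\times\mathcal U$, and $g_i(\cdot,u)$ is quasi convex for every $u\in\mathcal U$.
- **(A3)** Each $f_j$ is analytic and pseudo convex on $Z$.

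**Remark 2.1.** For analytic data, the convexity requirements above hold whenever $(f,g)$ is type I pseudo convex at every point in the sense of [21]. We make no assumption on weighted sums of the objectives. Some nonsmooth constraints are covered by enlarging $\mathcal U$. For example, let $B(z,u)$ be a symmetric matrix that is jointly analytic and affine in $z$. Then $\lambda_{\max}(B(z,u))\le0$ means $v^\top B(z,u)v\le0$ for all unit vectors $v$.

Let $M_g\subset\mathcal A$ be the set of all finite nonnegative combinations of the functions
$$
z\mapsto\langle\nabla_zg_i(x,u),z-x\rangle,\qquad x\in Z,\quad u\in\mathcal U,\quad g_i(x,u)\ge0.\tag{2.3}
$$
For $y\in Z$, let $M(y)$ be the convex cone generated by $M_g$ and the functions
$$
z\mapsto\langle\nabla f_j(x),z-x\rangle,\qquad x\in Z,\quad f_j(x)\ge f_j(y).\tag{2.4}
$$

**Definition 2.2.** Let $N\ge0$. A point $y\in Z$ satisfies the *robust $(\mathrm{KKT})_N$ condition* if there are $\kappa_\nu\in M(y)$, $\nu\in\mathbb N^N$, such that
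$$
\lim_{\nu_1\to\infty}\cdots\lim_{\nu_N\to\infty}\Big[\sum_{j=1}^m\langle\nabla f_j(y),z-y\rangle+\kappa_\nu(z)\Big]=0\qquad\forall z\in Z,\tag{2.5}
$$
where all the inner limits exist and are finite.

By the Banach–Steinhaus theorem, this says that $-\sum_j\langle\nabla f_j(y),\cdot-y\rangle\in M(y)^{(N)}$. The linear part of (2.5) is a stationarity condition, and its value at $z=y$ is a complementarity condition. Suppose that $y\in F$, $N=0$, and all the points $x$ equal $y$. Then (2.5) is the usual KKT system with positive weights and finitely many active scenarios.

## 3 Robust necessary and sufficient optimality conditions

We begin by describing the normals to the robust feasible set. The proof first finds a subspace on which the cone of available multipliers is pointed. On that subspace, analyticity forces a constraint qualification for suitably normalized constraints.

**Theorem 3.1.** *Let $k:=k(Z)<\infty$, and suppose that* (A1) *and* (A2) *hold. If $\bar z\in F$ and $v^*\in N(\bar z;F)$, then*
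$$
\langle v^*,\cdot-\bar z\rangle\in\operatorname{cl}\big(M_g^{(k)}\big)\subset M_g^{(k+1)}.
$$

*Proof.* Translate so that $\bar z=0$.

**Step 1: Reduction to a pointed cone.** Put
$$
C_j:=Z^*\cap\operatorname{cl}\big(M_g^{(j)}\big),\qquad\Lambda_j:=C_j\cap(-C_j).
$$
By Lemma 2.1(i) and (2.1), $\operatorname{cl}^*\Lambda_j=\Lambda_j^{(1)}\subset M_g^{(j+1)}$. Hence $\operatorname{cl}^*\Lambda_j\subset\Lambda_{j+1}$. By Lemma 2.1(ii), we can fix $j\le k$ such that $\Lambda_j$ is weak$^*$ closed.

Let $E\subset Z$ be the common kernel of the members of $\Lambda_j$. Restriction to $E$ identifies $Z^*/\Lambda_j$ with $E^*$. Let $C\subset E^*$ be the image of $C_j$. Since $C_j+\Lambda_j=C_j$, the convex cone $C$ is closed and its preimage is $C_j$. Also $C\cap(-C)=\{0\}$. It suffices to prove that $v^*|_E\in C$.

Let $M_E$ be the norm closure of $\{\kappa|_E:\kappa\in M_g\}$. We claim that
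$$
M_E\cap E^*\subset C.\tag{3.1}
$$
Indeed, suppose that $\kappa_n|_E\to w^*|_E$ with $\kappa_n\in M_g$ and $w^*\in Z^*$. Then $\operatorname{dist}(w^*-\kappa_n,\Lambda_j)\to0$. Thus $w^*\in\operatorname{cl}(M_g+\Lambda_j)\subset\operatorname{cl}(M_g^{(j)})$.

**Step 2: A compact family of constraints.** For $\rho>0$, let $\mathcal H$ be the Banach space of series $\varphi(x)=\sum_nT_n(x,\dots,x)$ on $E$, with symmetric $n$-linear forms $T_n$ and norm $\sum_n\rho^n\|T_n\|$. Put $B:=\{x\in E:\|x\|<\rho\}$. Convergence in $\mathcal H$ implies uniform convergence on $B$ and norm convergence of the gradients at each point of $B$.

For small $\rho$, each map $u\mapsto g_i(\cdot,u)|_B$ is analytic from a neighborhood of $\mathcal U$ into $\mathcal H$. To see this, give $Z\times\mathbb R^d$ the norm $\|z\|+\sum_l|u_l|$. Expand $g_i$ at $(0,u_0)$ with forms $T_n$, and collect the powers of $u-u_0$. The resulting coefficients $\varphi_\alpha$ satisfy
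$$
\sum_\alpha\rho^{|\alpha|}\|\varphi_\alpha\|_{\mathcal H}\le\sum_n\big((d+1)\rho\big)^n\|T_n\|<\infty
$$
when $\rho$ is small. This gives analyticity on a cube about $u_0$. Finitely many such cubes cover $\mathcal U$, and we take the least of their radii $\rho$.

Normalize the nonzero functions $g_i(\cdot,u)|_B$ in $\mathcal H$, and let $\mathcal G$ be the closure of the resulting set. By Lemma 2.3, $\mathcal G$ is compact. Each $\varphi\in\mathcal G$ is nonzero and quasi convex on $B$, and $\varphi(0)\le0$. Moreover,
$$
\{x\in B:\varphi(x)\le0\ \ \forall\varphi\in\mathcal G\}\subset F.\tag{3.2}
$$
If $\varphi(x)>0$, the normalized constraints close to $\varphi$ are also positive at $x$. So (2.3) gives
$$
\varphi\in\mathcal G,\quad x\in B,\quad\varphi(x)>0\quad\Longrightarrow\quad\langle\nabla\varphi(x),\cdot-x\rangle\in M_E.\tag{3.3}
$$

**Step 3: The normal of an active constraint.** Let $\mathcal G_0:=\{\varphi\in\mathcal G:\varphi(0)=0\}$. Fix $\varphi\in\mathcal G_0$, and let $P$ be its lowest nonzero homogeneous term, of degree $n\ge1$. As $t\downarrow0$, we have
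$$
\varphi(tx)=t^nP(x)+O(t^{n+1}),\qquad\nabla\varphi(tx)=t^{n-1}\nabla P(x)+O(t^n),\tag{3.4}
$$
uniformly for $x$ in bounded sets. In particular, $P$ is quasi convex on $E$. If $P(x)>0$, apply (3.3) at $tx$, divide by $t^{n-1}$, and let $t\downarrow0$. The constant term tends to zero, so (3.1) yields
$$
P(x)>0\quad\Longrightarrow\quad\nabla P(x)\in C\setminus\{0\}.\tag{3.5}
$$
The gradient is nonzero because $\langle\nabla P(x),x\rangle=nP(x)$.

Suppose that $n$ is even. Then $0=P(0)\le\max\{P(x),P(-x)\}=P(x)$ for all $x$. Choose $x$ with $P(x)>0$. Applying (3.5) at $x$ and $-x$ gives $\pm\nabla P(x)\in C\setminus\{0\}$, which contradicts pointedness.

Hence $n$ is odd. The set $\{P>0\}=-\{P<0\}$ is nonempty, open and convex, and it omits $0$. Choose a unit functional $\omega_\varphi\in E^*$ that is positive on it. Since $P$ is odd, it vanishes on $\ker\omega_\varphi$.

If $P(x)>0$, then (2.2) gives $\langle\nabla P(x),x'-x\rangle\le0$ for all $x'\in\ker\omega_\varphi$. So $\nabla P(x)$ vanishes on this kernel. This polynomial identity holds on a nonempty open set of points $x$, and therefore everywhere. Together with (3.5), it shows that
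$$
P=c\,\omega_\varphi^{\,n}\quad\text{with }c>0,\qquad\omega_\varphi\in C.\tag{3.6}
$$

**Step 4: The map $\varphi\mapsto\omega_\varphi$ is norm continuous on $\mathcal G_0$.** Fix $\varphi\in\mathcal G_0$ and $0<\varepsilon\le1/4$, and put
$$
H:=\{x\in E:\|x\|\le1,\ \omega_\varphi(x)\le-\varepsilon\}.
$$
By (3.4) and (3.6), there is $t\in(0,\rho)$ with $\sup_{x\in H}\varphi(tx)<0$. If $\psi\in\mathcal G_0$ is close enough to $\varphi$, then $\psi(tx)<0$ for all $x\in H$. By quasi convexity, $\psi(sx)\le0$ for $0\le s\le t$. Applying (3.4) and (3.6) to $\psi$, we obtain $\omega_\psi\le0$ on $H$.

Choose $x_0\in E$ with $\|x_0\|\le2$ and $\omega_\varphi(x_0)=1$. For $x\in\ker\omega_\varphi$ with $\|x\|\le1/2$, the point $x-\varepsilon x_0$ lies in $H$. Therefore $\omega_\psi(x_0)\ge0$, and the restriction of $\omega_\psi$ to $\ker\omega_\varphi$ has norm at most $4\varepsilon$.

The projection $x\mapsto x-\omega_\varphi(x)x_0$ has norm at most $3$, so $\|\omega_\psi-\omega_\psi(x_0)\omega_\varphi\|\le12\varepsilon$. Both functionals have norm one. Hence $|1-\omega_\psi(x_0)|\le12\varepsilon$ and $\|\omega_\psi-\omega_\varphi\|\le24\varepsilon$.

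**Step 5: Conclusion.** We first show that, for $x\in E$,
$$
\omega_\varphi(x)<0\quad\forall\varphi\in\mathcal G_0\qquad\Longrightarrow\qquad v^*(x)\le0.\tag{3.7}
$$
For each $\varphi\in\mathcal G$ there is $t_\varphi>0$ with $t_\varphi x\in B$ and $\varphi(t_\varphi x)<0$. This follows from (3.4) and (3.6) if $\varphi\in\mathcal G_0$, and from continuity otherwise. Every $\psi\in\mathcal G$ near $\varphi$ is negative at $t_\varphi x$, and hence nonpositive on the segment $[0,t_\varphi x]$. Compactness of $\mathcal G$ and (3.2) give $tx\in F$ for some $t>0$. This proves (3.7).

If $\mathcal G_0=\emptyset$, then (3.7) gives $v^*|_E=0\in C$. Otherwise, put $Q:=\operatorname{cl}\operatorname{co}\{\omega_\varphi:\varphi\in\mathcal G_0\}$. By Step 4, the $\omega_\varphi$ form a compact set of unit vectors, and $Q$ is a norm compact subset of $C$. If $0\in Q$, pointedness makes $0$ an extreme point of $Q$. Milman's theorem then places it among the $\omega_\varphi$, which is impossible.

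Thus $Q$ is a weak$^*$ compact convex set that omits $0$. Consequently, $\mathbb R_+Q$ is weak$^*$ closed, and some $x_1\in E$ satisfies $q(x_1)<0$ for all $q\in Q$. If $v^*|_E\notin\mathbb R_+Q$, separation gives $x\in E$ with $v^*(x)>0$ and $q(x)\le0$ for all $q\in Q$. For small $\eta>0$, the vector $x+\eta x_1$ contradicts (3.7). Hence $v^*|_E\in\mathbb R_+Q\subset C$. ∎

We can now characterize robust efficiency.

**Theorem 3.2.** *Suppose that* (A1)–(A3) *hold.*

*(i) If $y\in Z$ satisfies $(\mathrm{KKT})_N$ for some $N$, then no $z\in F$ satisfies $f(z)\preceq f(y)$.*

*(ii) If $k:=k(Z)<\infty$, then a point $\bar z\in F$ belongs to $\mathcal S(RP)$ if and only if it satisfies $(\mathrm{KKT})_{k+1}$.*

*Proof.* (i) Suppose that $z\in F$ and $f(z)\preceq f(y)$. By (2.2), all the functions (2.3) and (2.4) are nonpositive at $z$, so $\kappa_\nu(z)\le0$. The numbers $\langle\nabla f_j(y),z-y\rangle$ are also nonpositive, and one of them is negative by pseudo convexity. This contradicts (2.5).

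(ii) Sufficiency follows from (i). Let $\bar z\in\mathcal S(RP)$, and add the inequalities $f_j(z)-f_j(\bar z)\le0$ to the constraints. The enlarged system satisfies (A2), and the cone attached to it by (2.3) is $M(\bar z)$. Its feasible set $D$ is convex, and efficiency means that $f$ is constant on $D$. Hence $\langle\nabla f_j(\bar z),z-\bar z\rangle=0$ for all $z\in D$ and all $j$. In particular, $-\sum_j\nabla f_j(\bar z)\in N(\bar z;D)$. Theorem 3.1, applied to the enlarged system, gives $(\mathrm{KKT})_{k+1}$. ∎

For the other two solution concepts the objectives may be nonsmooth. Following [21], call a locally Lipschitz map $f$ *pseudo convex at* $\bar z$ if, for all $y^*\in K$ and $z\in Z$, the inequality $\langle y^*,f(z)-f(\bar z)\rangle<0$ implies $\langle v^*,z-\bar z\rangle<0$ for every $v^*\in\partial\langle y^*,f\rangle(\bar z)$.

**Theorem 3.3.** *Let $k:=k(Z)<\infty$, let* (A1) *and* (A2) *hold, let $f$ be locally Lipschitz, and let $\bar z\in F$. If $\bar z\in\mathcal S^w(RP)$ (respectively, $\mathcal S^{pr}(RP)$), then there are $y^*\in K\setminus\{0\}$ (respectively, $y^*\in\operatorname{int}K$) and $v^*\in\partial\langle y^*,f\rangle(\bar z)$ such that*
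$$
-\langle v^*,\cdot-\bar z\rangle\in M_g^{(k+1)}.\tag{3.8}
$$
*Both converses hold if $f$ is pseudo convex at $\bar z$.*

*Proof.* Since $Z^{**}$ is separable, $Z$ is Asplund. The set $F$ is closed and convex. A weakly robust efficient point $\bar z$ minimizes $\max_j(f_j-f_j(\bar z))$ over $F$. The Fermat, sum and maximum rules [18, Proposition 1.114, Theorems 3.36 and 3.46] give
$$
0\in\partial\langle y^*,f\rangle(\bar z)+N(\bar z;F)
$$
for some $y^*\in K\setminus\{0\}$. For a properly robust efficient point, the first two rules give this inclusion with the weight from Definition 1.1(iii). Theorem 3.1 now yields (3.8).

Conversely, the members of $M_g^{(k+1)}$ are nonpositive on $F$. So (3.8) gives $\langle v^*,z-\bar z\rangle\ge0$ on $F$. By pseudo convexity, $\bar z$ minimizes $\langle y^*,f\rangle$ over $F$, which proves both converses. ∎

**Remark 3.1.** For $k=0$ and convex data, conditions with one limit belong to the theory of [12, 23] and do not need analyticity. The passage to the subspace $E$ in Step 1 is in the spirit of facial reduction [1, 4]. The new point is the bound $k+1$ in nonreflexive spaces. By [19, 22], no such bound holds for general convex subsets of $Z^*$.

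The next theorem shows that none of the limits can be omitted.

**Theorem 3.4.** *Let $\dim Z\ge3$, and let $N$ be an integer with $0\le N\le k(Z)$. There is a problem satisfying* (A1)–(A3)*, with $\mathcal U=[0,1]$, two linear objectives, constraints linear in $z$ and a Slater point, such that $0\in\mathcal S(RP)$ but no point of $Z$ satisfies $(\mathrm{KKT})_N$.*

*Proof.* Choose a biorthogonal system $(x_l,c_l)_{l=0}^{N+2}$, and apply Lemma 2.2 with $J=\{1,\dots,N\}$. Weak$^*$ null sequences are bounded, so the maps
$$
a_j(u):=\sum_{n\ge0}(u/2)^n(c_j+p_{j,n}),\qquad j=1,\dots,N,
$$
are analytic on $(-2,2)$. Take $f:=(c_0,c_{N+1})$. The constraints require that, for all $u\in[0,1]$, the functionals
$$
c_{j-1}\pm a_j(u)\quad(1\le j\le N),\qquad c_N+uc_{N+1}+u^2c_{N+2}\tag{3.9}
$$
be nonnegative at $z$. The vector $\sum_{j=0}^N3^{-j}x_j$ is a Slater point.

*The origin is efficient.* Let $z\in F$ with $f(z)\in-K$. The constraints give $c_0(z)\ge0$, so $c_0(z)=0$. If $c_{j-1}(z)=0$, then $a_j(u)(z)=0$ on $[0,1]$. Thus $(c_j+p_{j,n})(z)=0$ for all $n$, and letting $n\to\infty$ gives $c_j(z)=0$. By induction, $c_N(z)=0$. Dividing the last constraint by $u$ and letting $u\downarrow0$ gives $c_{N+1}(z)\ge0$. Hence $f(z)=0$.

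*The condition fails.* Let $G\subset Z^*$ be the convex cone generated by $-c_0$, $-c_{N+1}$ and the functionals (3.9). Taking linear parts in (2.5), we see that $(\mathrm{KKT})_N$ at any point would imply
$$
c_0+c_{N+1}\in G^{(N)}.\tag{3.10}
$$

Let $\Gamma_j$ be the norm closed span of $\{c_j+p_{j,n}:n\ge0\}$ for $1\le j\le N$, and let $\Gamma_{N+1}:=\{0\}$. For $0\le j\le N$ define:

- $W_j$ to be the weak$^*$ closed span of $c_0,\dots,c_j$ and all $p_{i,n}$ with $i\le j$;
- $B_j$ to be the closed convex hull of $-c_{N+1}$, all $c_N+uc_{N+1}+u^2c_{N+2}$, and all $c_{i-1}\pm a_i(u)$ with $j+2\le i\le N$, where $u\in[0,1]$;
- $Q_j:=W_j+\Gamma_{j+1}+\mathbb R_+B_j$.

Each $B_j$ is norm compact, each $Q_j$ is a convex cone, and $G\subset Q_0$. We claim that $Q_j^{(1)}\subset Q_{j+1}$ for $j<N$.

Let $e_l\in Z^{**}$ be a weak$^*$ cluster point of $(z_{l,n})_n$. Then $e_l(p_{i,n})=\delta_{il}$ and $e_l(c_i)=0$. For $l>j$, the vectors $z_{l,n}$ annihilate $W_j$, and therefore so does $e_l$. It follows that
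$$
\zeta:=2\sum_{l=j+1}^N(x_l-e_l)-x_{N+1}\in Z^{**}
$$
vanishes on $W_j$ and on every $\Gamma_i$. Its values on the three kinds of generators of $B_j$ are $1$, $2-u$ and $2$. So $\zeta\ge1$ on $B_j$.

Consider a weak$^*$ convergent sequence $s_n+\lambda_nb_n$, where $s_n\in W_j+\Gamma_{j+1}$, $\lambda_n\ge0$ and $b_n\in B_j$. It is bounded, and applying $\zeta$ shows that $(\lambda_n)$ is bounded. Along a subsequence, $\lambda_nb_n$ converges in norm to a point of $\mathbb R_+B_j$. Then $s_n$ converges weak$^*$ to a point of $W_{j+1}$. Hence $Q_j^{(1)}\subset W_{j+1}+\mathbb R_+B_j$.

If $j=N-1$, then $B_j=B_{j+1}$. Otherwise, $B_j$ is the convex hull of $B_{j+1}$ and a compact convex subset of $c_{j+1}+\Gamma_{j+2}$. In both cases $B_j\subset Q_{j+1}$, and the claim follows.

Thus $G^{(N)}\subset Q_N=W_N+\mathbb R_+B_N$. The space $W_N$ vanishes at $x_{N+1}$ and $x_{N+2}$. The set $B_N$ is finite-dimensional, so it is the convex hull of its compact set of generators. If $q\in Q_N$ and $q(x_{N+2})=0$, no generator with $u>0$ can have positive weight in $q$. Therefore $q(x_{N+1})\le0$. This rules out (3.10). ∎

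When $k(Z)=\infty$, the obstruction no longer depends on the form of the condition. The next construction adapts Kaufman's idea [13] of representing a Souslin set as the set of parameters for which a linear equation has a nonzero solution.

**Theorem 3.5.** *Let $k(Z)=\infty$. There is a problem satisfying* (A1)–(A3)*, with $\mathcal U=[0,1]^2$, three linear objectives, two uncertain constraints affine in $z$ and a Slater point, for which $\mathcal S(RP)$ is not a Souslin set. In particular, it is not Borel.*

*Proof.* Fix a closed set $\mathcal C\subset[0,1]\times\mathbb N^{\mathbb N}$ whose projection $A\subset(0,1)$ is not Borel. Enumerate $(\mathbb Q\cap[0,1])\times\mathbb N$ as $(\tau_n,\beta_n)_{n\ge0}$.

Let $T$ be the set of finite sequences of nonnegative integers, including $\emptyset$. Write $|s|$ for the length of $s$, and $s^\frown n$ for its extension by $n$. For $s=(n_1,\dots,n_l)\ne\emptyset$, put
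$$
\lambda_s(t):=2^l(t-\tau_{n_l}).
$$
Call such an $s$ *admissible* if some $(t',\alpha)\in\mathcal C$ satisfies $|t'-\tau_{n_l}|\le2^{-l}$ and $\alpha_i=\beta_{n_i}$ for all $i\le l$.

Take a biorthogonal system $(x_l,c_l)_{l=1,2}$, and apply Lemma 2.2 with $J$ equal to two disjoint copies of $T$. We obtain systems $(z_{s,n},p_{s,n})$ and $(z'_{s,n},p'_{s,n})$ with $\|z_{s,n}\|,\|z'_{s,n}\|\le2^{-|s|}$. Consider the following functionals, which depend on $t\in\mathbb R$:
$$
\begin{array}{lll}
\text{(a)}&p_{s,n}-p_{s,n+1}-p_{s^\frown n,0}&(s\in T,\ n\ge0),\\[2pt]
\text{(b)}&p_{s,0}&(s\ne\emptyset\text{ not admissible}),\\[2pt]
\text{(c)}&p'_{s,0}-p_{s,0}&(s\ne\emptyset),\\[2pt]
\text{(d)}&4^{-|s|}\big(p'_{s,n+2}-2\lambda_s(t)p'_{s,n+1}+\lambda_s(t)^2p'_{s,n}\big)&(s\ne\emptyset,\ n\ge0).
\end{array}
$$
List them as $L_r(t)$, $r\ge0$. Each is a polynomial in $t$ of degree at most two, with coefficients in $Z^*$.

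**Claim 1.** *If $t\in[0,1]$, $L_r(t)(z)=0$ for all $r$, and $p_{\emptyset,0}(z)\ne0$, then $t\in A$.*

Since $p_{s,n}(z)\to0$, summing (a) gives $p_{s,0}(z)=\sum_np_{s^\frown n,0}(z)$. So there is an infinite sequence $(n_i)$ such that $p_{s,0}(z)\ne0$ for every initial segment $s$. By (b), the nonempty initial segments are admissible.

Fix one of them, and put $\xi_n:=p'_{s,n}(z)$ and $\lambda:=\lambda_s(t)$. Then $\xi_n\to0$, and $\xi_0\ne0$ by (c). If $|\lambda|\ge1$, the recurrence (d) gives $\xi_n=(\xi_0+bn)\lambda^n$ for some $b$, which does not tend to zero. Hence $|t-\tau_{n_l}|<2^{-l}$ for all $l$. The points of $\mathcal C$ that witness admissibility therefore converge to $(t,(\beta_{n_i})_i)$. As $\mathcal C$ is closed, $t\in A$.

**Claim 2.** *If $t\in A$, there is $\hat z\in Z$ such that*
$$
c_1(\hat z)=c_2(\hat z)=0,\qquad p_{\emptyset,0}(\hat z)=1,\qquad|L_r(t')(\hat z)|\le(t'-t)^2\quad\text{for all }r\text{ and }t'.
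$$

Take $(t,\alpha)\in\mathcal C$, and choose $n_l$ with $\beta_{n_l}=\alpha_l$ and $|t-\tau_{n_l}|\le2^{-l-1}$. Put $s_0:=\emptyset$ and $s_l:=(n_1,\dots,n_l)$. For $l\ge1$, the sequence $s_l$ is admissible, and $\theta_l:=\lambda_{s_l}(t)$ satisfies $|\theta_l|\le1/2$. With the convention $0^0=1$, the series
$$
\hat z:=\sum_{l\ge0}z_{s_l,n_{l+1}}+\sum_{l\ge1}\sum_{n\ge0}(\theta_l^n-\theta_l^{n+1})z'_{s_l,n}
$$
converges absolutely. We have $p_{s_l,n}(\hat z)=1$ for $n\le n_{l+1}$, and $p'_{s_l,n}(\hat z)=\theta_l^n$ for $l\ge1$. All the other $p$'s and $p'$'s vanish at $\hat z$, as do $c_1$ and $c_2$.

Thus (a), (b) and (c) vanish at $\hat z$. At the parameter $t'$, the functional (d) vanishes at $\hat z$ unless $s=s_l$ for some $l$. In that case its value is
$$
4^{-l}\theta_l^n\big(\theta_l-\lambda_{s_l}(t')\big)^2=\theta_l^n(t-t')^2 .
$$
This proves Claim 2.

We now define the problem. Choose $\eta_r\in(0,1]$ so that the coefficients of $\eta_rL_r$ have norm at most one. The map
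$$
a(u):=\sum_{r\ge0}2^{-r-1}\eta_r\,u_2^{\,r}L_r(u_1)
$$
is analytic on $\mathbb R\times(-2,2)$. Put
$$
h(z,t):=(1-t)c_1(z)+tc_2(z)-t(1-t),
$$
$$
g_\pm(z,u):=\pm a(u)(z)-h(z,u_1),\qquad f:=(c_1,c_2,-p_{\emptyset,0}).
$$
Then (A1)–(A3) hold, and $x_1+x_2$ is a Slater point.

For $t\in(0,1)$ let $z(t):=t^2x_1+(1-t)^2x_2$. Since $h(z(t),u_1)=(u_1-t)^2$ and $a(u)(z(t))=0$, this point is feasible. Its value is $f(z(t))=(t^2,(1-t)^2,0)$.

If $t\in A$, Claim 2 shows that $z(t)+\hat z$ is feasible and has value $(t^2,(1-t)^2,-1)$. So $z(t)$ is not efficient.

Conversely, suppose that $z\in F$ and $f(z)\preceq f(z(t))$. Then $0\le h(z,t)\le h(z(t),t)=0$. Since $0<t<1$, the first two objectives agree at $z$ and $z(t)$, so $p_{\emptyset,0}(z)>0$. The constraints also give $a(t,u_2)(z)=0$ for all $u_2\in[0,1]$. Hence $L_r(t)(z)=0$ for all $r$, and $t\in A$ by Claim 1.

We have shown that $\{t\in(0,1):z(t)\in\mathcal S(RP)\}=(0,1)\setminus A$. This set is not Souslin, and $t\mapsto z(t)$ is continuous. Therefore $\mathcal S(RP)$ is not Souslin. ∎

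**Remark 3.2.** Consider a condition of the form "there is $w\in W$ with $(\bar z,w)\in\mathcal R$", where $W$ is Polish and $\mathcal R\subset Z\times W$ is Borel. The points satisfying it form a Souslin set. So no such condition characterizes robust efficiency in the problem of Theorem 3.5, even if $W$ and $\mathcal R$ are chosen for that problem alone.

**Example 3.1.** In a separable infinite-dimensional Hilbert space, the least $N$ that works for all problems satisfying (A1)–(A3) is $1$. In the James space $\mathcal J$ [11], which has order one, it is $2$. In $\mathcal J^k$ it is $k+1$. In $c_0$, Theorem 3.5 applies. All these spaces are Asplund.

## 4 Robust duality

Assume (A1)–(A3). For $N\ge0$, we associate with (RP) the Mond–Weir-type problem
$$
(\mathrm{RD}_N)\qquad\max\nolimits_K\ \big\{f(y):(y,\kappa)\in F_N\big\},
$$
where $F_N$ consists of all points $y\in Z$ and arrays $\kappa=(\kappa_\nu)$ in $M(y)$ that satisfy (2.5). The point $y$ need not belong to $F$. For $N=0$, taking $x=y$ in (2.3) and (2.4) gives the usual Mond–Weir constraints with positive weights and finitely many scenarios.

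The three duality relations follow directly from Section 3.

**Theorem 4.1 (Weak Duality).** *If $z\in F$ and $(y,\kappa)\in F_N$, then $f(z)\npreceq f(y)$.*

*Proof.* This is Theorem 3.2(i). ∎

**Theorem 4.2 (Strong Duality).** *Let $k(Z)<\infty$ and $N\ge k(Z)+1$. For every $\bar z\in\mathcal S(RP)$ there is $\bar\kappa$ such that $(\bar z,\bar\kappa)$ is an efficient solution of $(\mathrm{RD}_N)$.*

*Proof.* The sets $M(\bar z)^{(N)}$ increase with $N$, so Theorem 3.2(ii) gives $(\bar z,\bar\kappa)\in F_N$. By Theorem 4.1, no $(y,\kappa)\in F_N$ satisfies $f(\bar z)\preceq f(y)$. ∎

**Theorem 4.3 (Converse Duality).** *If $(y,\kappa)\in F_N$ and $y\in F$, then $y\in\mathcal S(RP)$.*

*Proof.* Apply Theorem 4.1 to every $z\in F$. ∎

To compare $(\mathrm{RD}_N)$ with other possible duals, we use a definition that prescribes no particular form.

**Definition 4.1.** A *Borel dual* of (RP) is a Borel subset $W$ of a Polish space, together with a Borel map $\bar f:W\to\mathbb R^m$, such that $f(z)\npreceq\bar f(w)$ for all $z\in F$ and $w\in W$. It is *exact* if $f(\mathcal S(RP))\subset\bar f(W)$.

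**Theorem 4.4.** *Let $Z$ be a separable Banach space. The following are equivalent:*

*(i) $Z$ is quasi-reflexive;*

*(ii) every problem on $Z$ satisfying* (A1)–(A3) *has an exact Borel dual;*

*(iii) $\mathcal S(RP)$ is Borel for every such problem.*

*Moreover, if $\dim Z\ge3$, then $(\mathrm{RD}_N)$ is exact for every such problem if and only if $N\ge1+\dim Z^{**}/Z$.*

*Proof.* We first check that $(\mathrm{RD}_N)$ is a Borel dual. A member of $M(y)$ is specified by a finite list of indices, coefficients, points and scenarios. These lists form a Polish space $\mathcal L$. The affine function attached to a list depends continuously on it, and the sign conditions in (2.3) and (2.4) are closed.

Give $\mathcal A$ the $\sigma$-algebra generated by evaluations. A sequence in $\mathcal A$ converges weak$^*$ exactly when it is bounded and converges on a fixed countable dense subset of $Z$. This is a measurable condition, and the limit is a measurable function of the sequence. Applying this $N$ times represents $F_N$ as a Borel subset of $Z\times\mathcal L^{\mathbb N^N}$. The dual objective is continuous, and Theorem 4.1 gives weak duality. Theorem 4.2 now proves (i)⇒(ii).

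If $(W,\bar f)$ is an exact Borel dual, then
$$
\mathcal S(RP)=F\cap f^{-1}\big(\bar f(W)\big),
$$
which is Souslin. Its complement is also Souslin, being the union of $Z\setminus F$ and the first projection of the Borel set $\{(z,z')\in F\times F:f(z')\preceq f(z)\}$. Hence (ii)⇒(iii). Theorem 3.5 gives (iii)⇒(i).

Finally, $(\mathrm{RD}_N)$ is exact for $N\ge k(Z)+1$ by Theorem 4.2. If $\dim Z\ge3$ and $N\le k(Z)$, the problem of Theorem 3.4 has a robust efficient solution while $F_N=\emptyset$. ∎

**Remark 4.1.** The minimality of $1+\dim Z^{**}/Z$ concerns the families $(\mathrm{KKT})_N$ and $(\mathrm{RD}_N)$. The necessity of quasi-reflexivity concerns all Borel duals.
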